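# Below the q⁴ Bound: Tight Cost Guarantees for Two-Pass Sort Merge Plans under Estimation Errors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Moerkotte, Neumann, and Steidl proved that size estimates with q-error $q$ lead to a plan that costs at most $q^4$ times the optimum. We replace $q^4$ by $\big((1+\gamma)q^2/(q+\gamma)\big)^2$, where $\gamma$ bounds the ratio of the quadratic to the linear part of the join cost. For the sort merge join, this is the exact worst case. If every run gets at least one buffer page, under both true and estimated sizes, then $\gamma$ is bounded by a constant of the disk, and the exponent drops from 4 to 2. For their disk, the factor is below $11q^2$. An optimizer that knows $q$ achieves $(1+\gamma)q^4/(q^2+\gamma)$. No strategy that learns only the sizes of the results it computes has a better guarantee over all queries, even with randomization.

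For a fixed query with $N$ possible join results, adaptive execution gains more. Without any assumption on $\gamma$ and without knowing $q$, it achieves $\min\{q^4,2\sqrt N q^2\}$. Under the buffer condition, it achieves $O(\min\{q^2,q+N\})$ and still never exceeds $q^4$. For every acyclic query on at least three relations, this order is the best possible among the above strategies that are optimal when the estimates are exact.

## 1. INTRODUCTION

A query optimizer chooses its plan from estimated sizes, but the plan runs on the true ones. The standard guarantee for this situation is Theorem 3.5 of Moerkotte, Neumann, and Steidl [14]. Suppose that every estimate is within a factor $q$ of the truth. Then, for idealized versions of the join cost functions of Haas et al. [5], the chosen plan $\hat P$ and the optimal plan $P$ satisfy

$$C(\hat P)\le q^4\,C(P).$$

The theorem needs no independence assumption, but already for $q=10$ it allows a factor of ten thousand. This raises three questions.

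**Q1** What is the exact worst case of $C(\hat P)/C(P)$?

**Q2** Can another optimizer obtain a better guarantee from the same estimates?

**Q3** How much is gained by reacting to the sizes observed during execution?

The answers are expressed by the function

$$\Phi(r)=\frac{(1+\gamma)\,r^2}{r+\gamma},$$

where $\gamma$ bounds the ratio of the quadratic to the linear part of the join cost. Every instance has a finite $\gamma$, and $\gamma=\infty$ gives $\Phi(r)=r^2$. The cost formula of the sort merge join describes an algorithm that needs at least one buffer page per run. We call an instance *feasible* if its joins meet this need under the true and the estimated sizes. With the disk constants of [14], feasible instances admit $\gamma=2.29$.

Let $N$ be the number of possible join results of the query. We prove the following bounds on the cost relative to $C(P)$.

| Strategy | Bound | On feasible instances |
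|---|---|---|
| $\hat P$, as analyzed in [14] | $q^4$ | $q^4$ |
| $\hat P$ (Thm. 3.1) | $\Phi(q)^2$ | $<11q^2$ |
| one plan, $q$ and $\gamma$ known (Thm. 3.2) | $\Phi(q^2)$ | $<3.3q^2$ |
| adaptive, neither known (Thm. 4.2) | $\min\{\Phi(q)^2,\ 2\sqrt N\,\Phi(q)\}$ | $<6.6\sqrt N\,q$ |
| adaptive, $\gamma$ known (Thm. 4.3) | $\min\{q^4,\ 2\Phi(q)^2,\ \Phi(q)+(2+\gamma)N\}$ | $<3.3q+4.3N$ |

None of the bounds in the middle column exceeds $q^4$.

Section 2 defines the model, and Sections 3 and 4 prove the upper bounds. Section 5 proves lower bounds for the sort merge join, for strategies that learn only result sizes. It shows that $\Phi(q)^2$ and $\Phi(q^2)$ are exact, which answers Q1 and Q2. In particular, a bound in terms of $q$ alone cannot be smaller than $q^4$, so a second parameter such as $\gamma$ or $N$ is unavoidable. Section 5 also answers Q3 up to an absolute constant for every acyclic query, both on feasible and on unrestricted instances. Numerical examples (Section 6) and related work (Section 7) follow.

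## 2. DEFINING THE MODEL

### 2.1 Plans and Errors

Let $X$ be a set of $n\ge2$ relations with a connected query graph $G$. As in [14], the query is *acyclic* if $G$ is a tree. A *result* is a nonempty connected subset of $X$, and $N$ is the number of results with at least two relations. Thus $N=n(n-1)/2$ for a chain and $N=2^{n-1}-1$ for a star.

A *join* combines two disjoint results whose union is a result. A *plan* is a binary tree of joins that builds $X$ from the base relations. To admit cross products in the upper bounds, make $G$ complete.

Each result $x$ has a true size $s_x>0$ and an estimate $\hat s_x>0$. The q-error is at most $q$ if $s_x/q\le\hat s_x\le qs_x$ for all $x$. A join whose pair of input sizes is $u$ costs

$$g(u)=g_0+g_1(u)+g_2(u),\tag{1}$$

where $g_i$ is a homogeneous polynomial of degree $i$ with nonnegative coefficients, and $g_1\neq0$. The proof in [14] rests on this polynomial form.

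The sum of the join costs of a plan is denoted by $C$ under the true sizes and by $\hat C$ under the estimates. The plans $P$ and $\hat P$ minimize $C$ and $\hat C$, respectively.

### 2.2 Regular Instances

**DEFINITION 2.1.** *Let $0<\gamma\le\infty$. A pair $u$ is $\gamma$-regular if $g_2(u)\le\gamma g_1(u)$. An instance is $\gamma$-regular if the true and the estimated input sizes of every join are.*

Every instance is $\infty$-regular, and also $\gamma$-regular for some finite $\gamma$. For the sort merge join, feasibility is equivalent to $\gamma_0$-regularity for a constant $\gamma_0$, which is below $2.29$ for the disk of [14] (see the appendix).

For $r\ge1$, we have

$$r\le\Phi(r)\le\min\{r^2,(1+\gamma)r\}.$$

Moreover, $\Phi(r)<r^2$ if $r>1$ and $\gamma<\infty$.

Define the *capped cost* $\bar g=g_0+g_1+\min\{g_2,\gamma g_1\}$. It is nondecreasing in both arguments. It satisfies $\bar g\le g$, with equality on $\gamma$-regular pairs.

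**LEMMA 2.2.** *For every positive pair $u$ and every $r\ge1$, we have $\bar g(ru)\le\Phi(r)\,\bar g(u)$.*

PROOF. The case $\gamma=\infty$ is clear. Otherwise, let $\lambda=g_2(u)/g_1(u)$. Passing from $u$ to $ru$ multiplies $\bar g-g_0$ by

$$r\,\frac{1+\min\{r\lambda,\gamma\}}{1+\min\{\lambda,\gamma\}}.$$

This expression is nondecreasing in $\lambda$ up to $\gamma/r$ and nonincreasing afterwards. Its value at $\gamma/r$ is $\Phi(r)$. Since $\Phi(r)\ge1$, adding $g_0$ preserves the inequality. □

### 2.3 Executors

An *executor* is given $G$, $g$, the estimates, and the true sizes of the base relations. Initially, only the base relations are *available*. In each step, the executor joins two available results $x$ and $y$ and pays $g(s_x,s_y)$. The result $x\cup y$ becomes available, and its true size is revealed. The executor learns nothing else about the data, and it stops when $X$ is available.

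Every join is paid for, even if its output is never used. As in [14], the price of a join depends only on its inputs, and planning is free. Hence an executor knows the true cost of a join before starting it.

The *ratio* of an executor is its total cost divided by $C(P)$. For a randomized executor, we take the expectation on a fixed instance. An executor is *consistent* if its ratio is 1 whenever all estimates are exact. Running $\hat P$ is an example of a consistent executor.

## 3. COST BOUNDS FOR A SINGLE PLAN

We begin with the unmodified optimizer. The proof keeps the three-step comparison of [14] and sharpens its outer steps.

**THEOREM 3.1.** *On a $\gamma$-regular instance with q-error at most $q$,*

$$C(\hat P)\le\Phi(q)^2\,C(P).$$

*It suffices that the joins of $\hat P$ are $\gamma$-regular under the true sizes and those of $P$ under the estimates.*

PROOF. Let $u$ and $\hat u$ be the true and the estimated input sizes of a join of $\hat P$. By Lemma 2.2,

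$$g(u)=\bar g(u)\le\bar g(q\hat u)\le\Phi(q)\,\bar g(\hat u)\le\Phi(q)\,g(\hat u).\tag{2}$$

Summing gives $C(\hat P)\le\Phi(q)\hat C(\hat P)$. For the joins of $P$, the same argument applies with $u$ and $\hat u$ exchanged. Therefore

$$\hat C(\hat P)\le\hat C(P)\le\Phi(q)\,C(P).\tag{3}$$

Combining the two inequalities proves the claim. □

The two factors $\Phi(q)$ come from underestimation and overestimation. Inflating the estimates removes underestimation and leaves a single factor $\Phi(q^2)$. For large $q$, this is smaller than $\Phi(q)^2$ by a factor close to $1+\gamma$.

**THEOREM 3.2.** *Consider a $\gamma$-regular instance with q-error at most $q$. Let $\bar P$ minimize the cost $\bar C$ in which joining $x$ and $y$ is charged $\bar g(q\hat s_x,q\hat s_y)$. Then*

$$C(\bar P)\le\Phi(q^2)\,C(P).$$

PROOF. Every join satisfies $u\le q\hat u\le q^2u$, and so

$$g(u)=\bar g(u)\le\bar g(q\hat u)\le\bar g(q^2u)\le\Phi(q^2)\,g(u).$$

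Hence $C(\bar P)\le\bar C(\bar P)\le\bar C(P)\le\Phi(q^2)C(P)$. □

The usual dynamic programming algorithm finds $\bar P$.

## 4. COST BOUNDS FOR ADAPTIVE EXECUTION

The executors in this section do not know $q$. We write $\phi=\Phi(q)$ and $E=\hat C(\hat P)$. Regularity enters only through (2) and (3), so the weaker hypothesis of Theorem 3.1 suffices here as well.

### 4.1 A Fallback without Estimates

The executor GREEDY always performs a cheapest join whose inputs are available and whose output is not.

**LEMMA 4.1.** *GREEDY costs at most $N\cdot C(P)$.*

PROOF. While $X$ is unavailable, $P$ has a minimal unavailable result. Its two inputs in $P$ are available, so GREEDY has a candidate of cost at most $C(P)$. Every step makes a new result available, so there are at most $N$ steps. □

GREEDY can be far from optimal even for $q=1$. We therefore have to combine it with $\hat P$ without giving up the guarantee $q^4$.

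### 4.2 Switching Once

Let $w_1,\dots,w_{n-1}$ be the true costs of the joins of $\hat P$ in execution order, and let $\hat w_j$ be their estimated costs. Put $v_j=(w_1+\dots+w_j)/E$ and $v_0=0$. Define

$$\theta(v)=\tfrac12\Big(v+\sqrt{v^2+4N}\Big),$$

the positive root of $\theta^2=v\theta+N$.

The executor SWITCH follows $\hat P$. It performs the $j$-th join if $w_j/\hat w_j<\theta(v_{j-1})$. At the first failure of this test, it abandons $\hat P$ and runs GREEDY. A failed test proves that $q$ is large enough for the guarantee to cover both the abandoned work and the fallback.

**THEOREM 4.2.** *On a $\gamma$-regular instance with q-error at most $q$, SWITCH has ratio at most $\min\{\phi^2,\ 2\sqrt N\phi\}$. In particular, on every instance with q-error at most $q$, its ratio is at most*

$$\min\{q^4,\ 2\sqrt N\,q^2\}.$$

PROOF. Let $vE$ be the total amount spent on $\hat P$. By (3) and Lemma 4.1, the ratio is at most $v\phi+N$.

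If no test fails, Theorem 3.1 bounds the ratio by $\phi^2$. If test $j$ fails, then (2) gives $\phi\ge w_j/\hat w_j\ge\theta(v)$, and hence $v\phi+N\le\phi^2$. This proves the first bound.

Every performed join of $\hat P$ satisfies $v_j-v_{j-1}\le\theta(v_{j-1})\,\hat w_j/E$. Since $\theta$ is increasing, summing over these joins gives

$$\int_0^v\frac{dt}{\theta(t)}\le\sum_j\frac{v_j-v_{j-1}}{\theta(v_{j-1})}\le\sum_j\frac{\hat w_j}{E}\le1.$$

On the other hand, the substitution $t=\theta-N/\theta$ yields

$$\int_0^{\frac32\sqrt N}\frac{dt}{\theta(t)}=\int_{\sqrt N}^{2\sqrt N}\Big(\frac1\theta+\frac N{\theta^3}\Big)d\theta=\ln2+\frac38>1.$$

Thus $v<\frac32\sqrt N$. If $\phi\ge2\sqrt N$, then $N\le\frac12\sqrt N\phi$, and so $v\phi+N\le2\sqrt N\phi$. If $\phi<2\sqrt N$, the first bound implies the second. The last claim is the case $\gamma=\infty$. □

For chain queries, this gives $\min\{q^4,\sqrt2\,nq^2\}$ under the hypotheses of [14] alone.

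### 4.3 Sharing the Overrun

Fix $\varepsilon>0$. The executor SHARE interleaves $\hat P$ and GREEDY as two separate processes and stops when either produces $X$. Let $S$ be the cost of $\hat P$ up to and including its next join, and let $S'$ be the same quantity for GREEDY. If

$$S'\le\varepsilon\,(S-E),$$

then GREEDY performs its next join. Otherwise, $\hat P$ does. Thus GREEDY receives a fraction of the amount by which $\hat P$ overruns its estimate.

**THEOREM 4.3.** *On a $\gamma$-regular instance with q-error at most $q$, SHARE has ratio at most*

$$\min\big\{\phi^2+\varepsilon(\phi^2-\phi),\ \ \phi+(1+1/\varepsilon)N\big\}.$$

*In particular, SHARE is consistent. For $\gamma<\infty$ and $\varepsilon=1/(1+\gamma)$, its ratio is at most $\min\{q^4,\ 2\phi^2,\ \phi+(2+\gamma)N\}$.*

PROOF. At all times, $S\le C(\hat P)\le\phi E$ and $S'\le N\cdot C(P)$.

Applying the rule to the last join of GREEDY, if there is one, shows that GREEDY spends at most $\varepsilon(\phi-1)E$. The plan spends at most $\phi E$. With (3), this gives the first bound.

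Applying the rule to the last performed join of $\hat P$ shows that the plan spends at most $E+N\cdot C(P)/\varepsilon$. GREEDY spends at most $N\cdot C(P)$. With (3), this gives the second bound.

Now let $\varepsilon=1/(1+\gamma)$. Only the bound $q^4$ needs an argument. We have $\phi\cdot(1+\varepsilon(q-1))=q^2$ and $1-1/\phi\le1-q^{-2}\le2(q-1)$. Hence

$$\phi^2+\varepsilon(\phi^2-\phi)\le\phi^2\big(1+2\varepsilon(q-1)\big)\le\phi^2\big(1+\varepsilon(q-1)\big)^2=q^4.\qquad\square$$

The second bound uses the estimates only through (3). It therefore holds as soon as no result of the optimal plan is overestimated by a factor above $q$. Underestimates, and all errors outside that plan, may be arbitrary.

## 5. WHY NOT LESS?

In this section, $g$ is the cost of the sort merge join, and $q>1$. The *worst-case ratio* on a class of query graphs is the supremum of the ratio over all memory sizes and all $\gamma$-regular instances with q-error at most $q$. We admit only true sizes that come from an actual database, and we count one tuple per page.

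All statements hold for $0<\gamma\le\infty$. We prove them for finite $\gamma$, and the remaining case follows by letting $\gamma\to\infty$.

### 5.1 Realizing Arbitrary Sizes

The sizes of different results constrain each other. The next lemma shows that these constraints vanish under scaling.

**LEMMA 5.1.** *Fix $G$ and a number $a_x>0$ for each result $x$. For all sufficiently large $K$, there are an equijoin query with graph $G$ and a database such that $s_x=\lfloor Ka_x\rfloor$ for every result $x$.*

PROOF. Each relation has a key and an attribute $A$, and each edge of $G$ demands equality on $A$. A *$(z,d)$-block* consists of $d$ tuples in each relation of $z$, all carrying the same fresh value of $A$. It adds $d^{|x|}$ tuples to every result $x\subseteq z$, and none to any other result.

Start with the empty database, and process the results by decreasing number of relations. Suppose that $z$, with $|z|=k$, lacks $r\ge0$ tuples when it is reached. Insert one $(z,d)$-block with $d=\lfloor r^{1/k}\rfloor$, and then $r-d^k$ blocks of type $(z,1)$. Now $z$ has the required size, and later steps do not change it.

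Both $d^{k-1}$ and $r-d^k$ are $O(K^{1-1/n})$. So every result gains only $O(K^{1-1/n})$ tuples before it is reached. For large $K$, the condition $r\ge0$ therefore holds at every step. □

We use the lemma as follows. By the appendix, $g=c_0+c_1t+c_2t^2$, where $t$ is the sum of the input sizes. Put $K=\gamma c_1/c_2$, which tends to infinity with the memory size. Measure sizes in units of $K$ and costs in units of $c_1K$. Then a join is $\gamma$-regular if and only if $t\le1$, and it costs $h(t)+o(1)$, where

$$h(t)=t+\gamma t^2.$$

A result is *tiny* if its size is $\delta$. In each construction, we fix the other parameters, take $\delta$ small, and then take $K$ large. We omit terms that vanish in this limit. So a join of two tiny inputs costs 0, and a join of an input of size $a$ with a tiny input costs $h(a)$.

True sizes and estimates are both rounded down to whole pages, which preserves equalities and regularity. The effect on the q-error is absorbed by starting from a slightly smaller $q$, since all our bounds are continuous in $q$.

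In every construction, the base relations are tiny, and all sizes and estimates are at most some $H<1$. The instance is then $\gamma$-regular if $H=1/2$. For a star, it is $\gamma$-regular for any $H<1$, because every join has a base relation as an input. For $r\ge1$, define

$$F_H(r)=\frac{h(H)}{h(H/r)}=\frac{(1+\gamma H)\,r^2}{r+\gamma H}.$$

Then

$$F_{1/2}(r)\ge\tfrac12\Phi(r)\qquad\text{and}\qquad\lim_{H\to1}F_H(r)=\Phi(r).\tag{4}$$

In [14], the q-error also ranges over disconnected sets. This makes no difference below. All wrongly estimated results of a construction share a relation, so estimating a disconnected set by the product over its components keeps the error at most $q$.

### 5.2 The Unmodified Optimizer

**THEOREM 5.2.** *On star queries, the worst-case ratio of $\hat P$ is exactly $\Phi(q)^2$, however ties are broken.*

PROOF. Theorem 3.1 is the upper bound. For the lower bound, choose positive integers $l\le k<l\,F_H(q)$. Take a star with center $R_0$ and satellites $R_1,\dots,R_{k+1}$. For each $j=1,\dots,k$, every plan has exactly one input that consists of the center and $j$ satellites. For these $j$, put

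$$y_j=\{R_0,R_1,\dots,R_j\},\qquad z_j=\{R_0,R_{k+2-j},\dots,R_{k+1}\}.$$

Every $y_i$ contains $R_1$ but not $R_{k+1}$, and the reverse holds for every $z_j$. So no plan contains both a $y_i$ and a $z_j$. Assign sizes as follows.

| Result | True size | Estimate |
|---|---|---|
| $y_j$ | $H$ | $H/q$ |
| $z_j$ with $j\le l$ | $H/q$ | $H$ |
| $z_j$ with $j>l$, base relations | tiny | exact |
| all others | $H$ | exact |

A plan containing some $z_j$ has estimated cost at least $l\,h(H)$. The plan through $y_1,\dots,y_k$ has the smaller estimated cost $k\,h(H/q)$. Hence $\hat P$ contains no $z_j$, and $C(\hat P)=k\,h(H)$.

The plan through $z_1,\dots,z_k$ has true cost $l\,h(H/q)$. So the ratio is at least $(k/l)F_H(q)$. Let $k/l\to F_H(q)$ and then $H\to1$. □

### 5.3 Hiding a Good Plan

To defeat an adaptive executor, we need many candidate plans that can only be tested one at a time.

**DEFINITION 5.3.** *A* maze *with $m$ doors consists of $m$ left-deep plans that start with the same relation $R$. Each set that occurs as a prefix of one of these plans has exactly one of the roles* hall, gate, door, exit, *subject to three conditions.*

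1. *The prefixes of each plan are, in order, one or more halls, one gate, one door, and one or more exits.*
2. *The $m$ doors are distinct.*
3. *Adding one relation to a hall never gives a door or an exit. Adding one relation to a gate never gives an exit.*

In an acyclic query, a constant fraction of all results can serve as doors.

**LEMMA 5.4.** *Every tree with $n\ge11$ vertices has a maze with at least $N/588$ doors.*

PROOF. *1. The first relation.* Let $R$ be a centroid, so that every component $D$ of $G-R$ has at most $n/2$ vertices. Let $\nu_D$ count the connected subsets of $D$ that contain the neighbor of $R$. Then $\nu_D\ge|D|$. The number $N_R$ of results containing $R$ satisfies, for every $D$,

$$N_R=\prod_{D'}(1+\nu_{D'})\ge\nu_D\,(n-|D|)\ge\nu_D\,n/2.$$

A connected subset of $D$ is determined by two data: its vertex nearest to $R$, and its union with the path from that vertex to the neighbor of $R$. So $D$ contains at most $|D|\nu_D\le2|D|N_R/n$ results. Summing over $D$ gives $N\le3N_R$.

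*2. Two coordinates.* Divide the components into two groups whose vertex sets $U$ and $V$ have at least four elements each. If some component has four or more vertices, it can serve as $U$. Otherwise, collect components until $4\le|U|\le6$.

Let $\mathcal U$ be the family of all $y\subseteq U$ such that $y\cup\{R\}$ is connected, and define $\mathcal V$ likewise. Then $N_R=|\mathcal U||\mathcal V|$. Both families are closed under union and intersection. Every member lies on a chain in its family that has one member of each cardinality.

Call $y\in\mathcal U$ *inner* if $2\le|y|\le|U|-2$. Let $f_i\ge1$ count the members of cardinality $i$. Closure under union gives $f_2\ge\binom{f_1}2$, and hence $f_0+f_1\le3f_2$. Closure under intersection similarly gives $f_{|U|}+f_{|U|-1}\le3f_{|U|-2}$. So at least a seventh of the members of $\mathcal U$ are inner. The same holds for $\mathcal V$.

Choose a residue $\rho$ modulo 4 that is most frequent among the cardinalities of the inner members of $\mathcal U$. The doors are the sets $\{R\}\cup y\cup z$ with $y\in\mathcal U$ and $z\in\mathcal V$ inner and $|y|\equiv\rho$. There are at least $N_R/(7\cdot7\cdot4)\ge N/588$ of them.

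*3. The plans.* The *type* of a set $x$ is $(|x\cap U|,|x\cap V|)$. Put $b=|V|$. For a door of type $(i,j)$, fix chains through its parts $y$ and $z$. Its plan moves along these chains, one relation at a time, through the types

$$(0,0)\to(i-2,0)\to(i-2,j)\to(i+1,j)\to(i+1,b)\to(|U|,b).$$

The prefix of type $(i,j)$ is the door, and Condition 1 determines the other roles. Over all plans, the type $(i',j')$ of a prefix obeys the following table.

| Role | Type (congruences modulo 4) |
|---|---|
| hall | $j'=0$, or else $i'\equiv\rho-2$ and $j'\le b-2$ |
| gate | $i'\equiv\rho-1$ and $2\le j'\le b-2$ |
| door | $i'\equiv\rho$ and $2\le j'\le b-2$ |
| exit | $j'=b$, or else $i'\equiv\rho+1$ and $j'\ge2$ |

The rows exclude each other, so every prefix has a single role. Adding a relation increases one coordinate by one. From a hall, we reach either $j'\le1$, or $i'\equiv\rho-2,\rho-1$ with $j'\le b-1$. Neither is the type of a door or an exit. From a gate, we reach $i'\equiv\rho-1,\rho$ with $j'\le b-1$, which is not the type of an exit. □

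### 5.4 Arbitrary Executors

**THEOREM 5.5.** *Consider any executor, which may be randomized and may know $q$ and $\gamma$.*

*(a) Its worst-case ratio on the class of all star queries is at least $\Phi(q^2)$.*

*(b) Its worst-case ratio on any given acyclic query graph is at least $\min\{\Phi(q^2),N\}/2400$.*

PROOF. Take a maze with $m$ doors and a number $0<\eta\le1$. Put $L=h(H/q^2)$ and $Q=F_H(q^2)$, so that $h(H)=QL$. Define $\sigma$ by $h(\sigma)=\eta L$.

In the *baseline* instance, base relations, halls, and exits are tiny, and gates have size $\sigma$. All other results, including the doors, have size $H$. Every door has the estimate $H/q$, and all other estimates are exact.

For a door $d$, the instance $I_d$ differs from the baseline only in that $d$ has true size $H/q^2$. Its q-error is $q$, and the plan through $d$ costs $(1+\eta)L$.

Run a deterministic executor on the baseline. Call a join *large* if it has an input of size $H$. All halls and gates contain $R$, so two of them cannot be joined. By Condition 3 and induction, the following holds before the first large join: no exit is available, and every join that produces a door has a gate as an input. Since $X$ is an exit, the executor cannot finish without a large join.

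Let $d_1,\dots,d_k$ be the distinct doors produced before the first large join, in order of first production. Number the remaining doors $d_{k+1},\dots,d_m$. On $I_{d_j}$, the executor behaves as on the baseline until it has produced $d_j$.

- If $j\le k$, it has by then paid at least $j\eta L$.
- If $j>k$, it performs the first large join of the baseline run. The inputs of this join differ from $d_j$, so it pays at least $QL$.

The average ratio over the $m$ instances is therefore at least

$$\frac1{(1+\eta)\,m}\sum_{j=1}^m\min\{j\eta,Q\}.\tag{5}$$

For a randomized executor, this holds for every outcome of its random choices. So its expected ratio is at least (5) on some $I_d$.

(a) By Lemma 5.4, $m\to\infty$ as the star grows. Choose $\eta=\sqrt{Q/m}$. All terms with $j\ge\eta m$ equal $Q$, so (5) is at least $Q(1-\eta)/(1+\eta)$. Let $m\to\infty$ and then $H\to1$.

(b) If $n\le10$, then $N<2400$, and the claim holds because every ratio is at least 1. Otherwise, choose $\eta=1$ and $H=1/2$. Since $\min\{j,Q\}\ge(j/m)\min\{m,Q\}$, expression (5) is at least $\min\{m,Q\}/4$. Now apply (4) and Lemma 5.4. □

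By part (a), the single plan of Theorem 3.2 has the best guarantee that any executor can give over all queries. It remains to explain the term $\Phi(q)$ in Theorem 4.3.

**THEOREM 5.6.** *On any query graph with $n\ge3$, every consistent executor, randomized or not, has worst-case ratio at least $\Phi(q)/2$. On a star, it has worst-case ratio at least $\Phi(q)$.*

PROOF. Number the relations so that $R_2$ is adjacent to $R_1$ and $R_3$, and every set $\{R_1,\dots,R_j\}$ is connected. Make the base relations and these sets for $j\ge3$ tiny. Give $\{R_1,R_2\}$ a size $H'<H$, and give all other results size $H$. Let all estimates be exact.

Every plan has an input with two relations, so the optimal cost is $h(H')$. No optimal plan contains $\{R_2,R_3\}$. Before passing to the limit, every join has positive cost. A consistent executor therefore almost surely performs just the joins of an optimal plan, and never sees the size of $\{R_2,R_3\}$.

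Now change the true size of this result to $H/q$. The executor still pays $h(H')$, while the optimal cost is at most $h(H/q)$. Let $H'\to H$ and apply (4). □

**COROLLARY 5.7.** *For every acyclic query graph with $n\ge3$, the best worst-case ratio of a consistent executor is*

$$\Theta\big(\min\{q^2,\ q+N\}\big)\ \text{ if }\gamma\le2.29,\qquad\Theta\big(\min\{q^4,\ q^2+N\}\big)\ \text{ if }\gamma=\infty.$$

*The implied constants are absolute. The upper bounds are attained deterministically and without knowledge of $q$.*

PROOF. SHARE with $\varepsilon=1$ has ratio at most $2\min\{\Phi(q)^2,\Phi(q)+N\}$. The larger of the bounds in Theorems 5.5(b) and 5.6 is $\Omega(\min\{\Phi(q^2),\Phi(q)+N\})$. Finally, $r\le\Phi(r)\le3.29r$ in the first case, and $\Phi(r)=r^2$ in the second. □

## 6. EXAMPLES

The table evaluates the guarantees for $\gamma=2.29$, rounded upwards. The last row refers to a chain of ten relations ($N=45$) and $\varepsilon=1/(1+\gamma)$.

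| | $q=2$ | $q=10$ | $q=100$ |
|---|---|---|---|
| bound of [14] | 16 | 10,000 | 100,000,000 |
| $\hat P$ (Theorem 3.1) | 9.5 | 717 | 104,000 |
| $\bar P$ (Theorem 3.2) | 8.4 | 322 | 32,900 |
| SHARE (Theorem 4.3) | 11.4 | 220 | 515 |

An experiment in [14, Sec. 3.2] shows a ratio of 11.11 at $q=2$. It uses the Grace hash join with a separate memory allocation for each join. That cost function is covered neither by the $q^4$ theorem nor by our results.

## 7. RELATED WORK

The closest work is [14], from which we take the error measure, the cost model, and the outline of the proof of Theorem 3.1. The argument there immediately gives $q^2$ for linear cost functions. The memory requirement of two-pass joins is classical [15]. A recent study of q-error and plan quality [12] still cites [14] for the worst-case guarantee, and itself treats local and average-case measures. We know of no earlier determination of the exact worst case, or of lower bounds in terms of the q-error for adaptive executors.

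Optimizing with conservative sizes, as in Theorem 3.2, is an established idea [2, 3]. So is changing the plan during execution [7]. Plan bouquets [4] and SpillBound [8] obtain guarantees without estimates by running plans under budgets. SpillBound has ratio $D^2+3D$ for $D$ uncertain, independent selectivities. SkinnerDB [16] bounds regret by trying join orders on small batches. The guarantees of these methods are not expressed in terms of the accuracy of the estimates. Semijoin reduction [17] and sampling use more information than result sizes, so our lower bounds do not apply to them.

Several of our tools are borrowed. GREEDY is a variant of Knuth's best-first search [9], and Marx [13] also evaluates queries by computing small subqueries at a cost exponential in the query size. SHARE applies the known technique of combining an algorithm that trusts its advice with a safe one [11]. The notion of consistency follows [10]. The blocks in Lemma 5.1 are product databases in the spirit of [1]. The first step of Lemma 5.4 is related to Jamison's bound on the mean size of a subtree [6], and the averaging in Theorem 5.5 is Yao's principle [18].

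## 8. CONCLUSION

On feasible sort merge instances, estimation errors cost a factor of order $q^2$ in the worst case. The exact factor is $\Phi(q)^2$ for the usual optimizer and $\Phi(q^2)$ for the best executor. On a fixed query, adaptive execution reduces the dependence on $q$ to linear for feasible instances and to quadratic for all instances, while keeping the guarantee $q^4$.

Three questions remain open. Our lower bounds concern the sort merge join only, and we have not determined the exact factors for the Grace hash join. We do not know whether every cyclic query graph has a maze with $\Omega(N)$ doors. Finally, for $\gamma=\infty$, we do not know how far the factor $\sqrt N$ in Theorem 4.2 can be lowered if the ratio must never exceed $q^4$.

## APPENDIX

### A. REGULARITY OF THE SORT MERGE JOIN

We use the cost function of [5] in the form given in [14, App. B], without rounding and with a fixed memory allocation. Let $t$ be the sum of the input sizes. Let $M$, $I$, and $O$ be the sizes of the memory, the input buffer, and the output buffer, and let $F$ be the fudge factor. The run length is $\mathrm{RL}=2(M-I-O)/F$. In the merge phase, each run receives $\mathrm{MPR}=M\cdot\mathrm{RL}/t$ pages.

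The join transfers $3t$ pages, makes $4+t/\mathrm{MPR}$ seeks, and issues $t/I+t/O+t/\mathrm{MPR}$ I/O operations. With the respective unit times $T_x$, $T_s$, and $T_{IO}$, its cost is $c_0+c_1t+c_2t^2$, where

$$c_0=4T_s,\qquad c_1=3T_x+\Big(\frac1I+\frac1O\Big)T_{IO},\qquad c_2=\frac{T_s+T_{IO}}{M\cdot\mathrm{RL}}.$$

Consequently,

$$\frac{g_2}{g_1}=\frac{\gamma_0}{\mathrm{MPR}},\qquad\text{where}\quad\gamma_0=\frac{T_s+T_{IO}}{c_1}\le\frac{T_s+T_{IO}}{3T_x}.$$

Thus $\mathrm{MPR}\ge1$ holds if and only if the join is $\gamma_0$-regular. The values $T_s=9.5$, $T_{IO}=8.3$, and $T_x=2.6$ used in [14] give $\gamma_0\le17.8/7.8<2.29$, for every memory size and every allocation.
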